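# A negative weight on the support estimate breaks the quadratic barrier in lifted phaseless compressive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether an estimate of the support can remove the quadratic sample complexity of the semidefinite program for sparse phase retrieval. With the usual nonnegative weights it cannot: for a signal with $k$ entries of equal magnitude, order $k^2$ Gaussian measurements are needed once a fixed fraction of them is missed. We show that it can if the trace over the estimate receives a negative weight. Stable recovery then has an explicit sharp threshold, of order $k^{3/2}\sqrt{\log(N/k^2)}$ for an estimate of size proportional to $k$ and of any fixed positive accuracy. We also find the best constant over all weights. For estimates of fixed accuracy and size $k^a$, the exponent falls below 2 exactly when $a>1/2$.

**Keywords:** Phaseless compressive sensing; Partial support information; Semidefinite programming; Phase transition; Kernel random matrices.

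## 1 Introduction

In phaseless compressive sensing, a $k$-sparse signal $x\in\mathbb R^N$ has to be found, up to sign, from the magnitudes of $Ax$, where $A=(a_1,\dots,a_m)^T\in\mathbb R^{m\times N}$. For Gaussian $A$, minimizing the $\ell_1$ norm under the magnitude constraints succeeds with $O(k\log(N/k))$ measurements [18], but this problem is not convex. The standard convex substitute [13] lifts $x$ to $X=xx^T$ and minimizes a combination of the trace and the entrywise $\ell_1$ norm.

Call a sparse signal *flat* if its nonzero entries have equal magnitude. For flat signals, Li and Voroninski [11] proved that the lifted program works with $O(k^2\log N)$ measurements and needs order $k^2/\log^2N$, whatever real coefficient the trace is given. They asked whether another convex program can narrow the gap. Oymak et al. [14] extended the obstruction to general combinations of norms. The atomic norm of [12] avoids it, but is not known to be efficiently computable.

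Suppose now that an estimate $\tilde T$ of the support $T_0$ is available. As in [6], write $|\tilde T|=\rho k$ and $|\tilde T\cap T_0|=\alpha\rho k$. Let $W=\mathrm{diag}(\mathrm w)$, where $\mathrm w_i=\omega\in[0,1]$ on $\tilde T$ and $\mathrm w_i=1$ elsewhere. Zhou and Yu [20] gave recovery conditions for the nonconvex weighted $\ell_1$ problem, which improve on the unweighted ones when $\alpha>1/2$. Their experiments solve a weighted lifted program, to which those conditions do not apply. That program belongs to the family

$$
\min_{Z\succeq0}\ F(Z)=\|WZW\|_1+\nu\,\mathrm{Tr}\,Z_{\tilde T^c}-\mu\,\mathrm{Tr}\,Z_{\tilde T}\quad\text{subject to}\quad\|B(Z)-b\|_2\le\varepsilon. \tag{1}
$$

Here $B(Z)=(a_i^TZa_i)_{i\le m}$, the data are $b=B(X)+e$ with $\|e\|_2\le\varepsilon$, and $Z_T$ is a principal submatrix. The choice in [20] is $\nu=1/\lambda$ and $\mu=-\omega^2/\lambda$ with $\lambda>0$.

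In this paper, we ask whether support information can make (1) subquadratic when a substantial part of the support is missed. The answer is no for $\mu\le0$. However, (1) remains convex for $\mu>0$, when energy on $\tilde T$ is rewarded, and then the answer is yes. For $\|x\|_2=1$, we show that the optimally weighted program has a sharp threshold at

$$
m^*=\frac{\|x_{\tilde T^c}\|_1^2\,\sqrt{2|\tilde T|\log(N/k^2)}}{\mathbb E\big(\|x_{\tilde T}\|_2-|g|\big)_+^2},\qquad g\sim N(0,1), \tag{2}
$$

under the assumptions (3) below, whenever $m^*$ is smaller than $k^2$ by a power of $k$. We know of no earlier subquadratic guarantee for (1) in this regime.

Linear rewards have been used before. They encode prior information in [19], and they are the basis of PhaseMax [1, 7]. The sparse versions of PhaseMax need only $O(k\log(N/k))$ measurements, given an anchor *vector* sufficiently correlated with $x$ [8, 16]. A support estimate carries no signs or magnitudes, and (1) can be viewed as a lifted PhaseMax anchored to a subspace. Our lower bounds concern this single program. They do not cover procedures that first compute an anchor from the data, which we expect to need fewer measurements.

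Section 2 proves stable recovery with a negative trace weight, and Section 3 proves the matching necessary condition. Section 4 establishes the random matrix lemma used in both. Section 5 concludes.

Throughout, $A$ has independent $N(0,1)$ entries, $x$ is a $k$-sparse unit vector, and $x$ and $\tilde T$ are deterministic. We put

$$
p=|\tilde T|,\quad \beta=\|x_{\tilde T}\|_2>0,\quad L=\log(N/k^2),\quad K=T_0\cup\tilde T,\quad J=K^c,\quad n=|J|,\quad y=Ax.
$$

All parameters may depend on $k\to\infty$. We assume that, for a fixed $\eta>0$,

$$
k^{2+\eta}\le N\le k^{1/\eta},\qquad k^\eta\le p\le k^{2-3\eta},\qquad\|x_{\tilde T^c}\|_1^2\ge\eta k. \tag{3}
$$

In particular $n\sim N$ and $L\asymp\log k$. The abbreviation w.h.p. means with probability tending to one, and $c,C$ are positive constants independent of $k$. We write $\|x\|_{1,\mathrm w}=\|Wx\|_1$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise norms. The matrix $A_T$ keeps the columns of $A$ in $T$, and $A_T^+$ is its pseudoinverse. For the matrices $U,V$ below, $U_T,V_T$ keep the rows in $T$.

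## 2 Negative Trace Weight

We first check that the known quadratic obstruction [11, 14] survives nonnegative weighting.

**Lemma 1.** *Let $m\le k^2$ and $m\to\infty$. For $d\in\mathbb R^m$, let $Z^d$ equal $A_J^+\mathrm{diag}(d)(A_J^+)^T$ on $J\times J$ and vanish elsewhere. W.h.p., for all $d$ with $0\le d_i\le y_i^2$,*

$$
Z^d\succeq0,\qquad B(Z^d)=d,\qquad\mathrm{Tr}\,Z^d=o(1),\qquad\|Z^d\|_1\le2\sqrt m.
$$

**Proof.** W.h.p. the singular values of $A_J$ are $\sqrt n+O(\sqrt m)$, and $\sum y_i^2\sim m$ and $\sum y_i^4\sim3m$. Hence $A_JA_J^+=I$, the trace is $O(m/n)$, and $\|Z^d\|_1\le n\|Z^d\|_F\le(1+o(1))\sqrt{3m}$. ∎

**Remark 1.** Let $Z^0$ denote this matrix for $d=B(X)$. It is feasible, and $F(Z^0)\le2\sqrt m+o(\nu)$ for $\nu\ge0$. If $\mu\le0$, then $F(X)\ge\|x_{\tilde T^c}\|_1^2+\eta\nu$. In the noiseless case, deleting measurements only enlarges the feasible set. Thus w.h.p. the program of [20] fails for all $\omega$ and $\lambda$ when $m\le\|x_{\tilde T^c}\|_1^4/5$. To exclude $Z^0$, we will make $F(X)$ negative.

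For $s>0$ and $g\sim N(0,1)$, define

$$
\psi(s)=\mathbb E(s-|g|)_+,\qquad\chi(s)=\mathbb E\,|g|(s-|g|)_+,\qquad\Psi(s)=\mathbb E(s-|g|)_+^2.
$$

Then $s\psi=\chi+\Psi$ and $\Psi'=2\psi$. For bounded $s$ we have $\psi\asymp s^2$ and $\chi\asymp\Psi\asymp s^3$.

**Definition 1.** *Let $v=-F(X)=\mu\beta^2-\|x\|_{1,\mathrm w}^2-\nu(1-\beta^2)$. The weights $(\omega,\mu,\nu)$ are called rewarding if both $\nu$ and $v$ lie in $[ck,Ck]$. Their threshold is*

$$
m_F=\sqrt{2pL}\ \max_{s>0}\frac{\mu s^2-v}{\Psi(s)}. \tag{4}
$$

Rewarding weights satisfy $\mu\beta^2\asymp k$. The derivative of the quotient in (4) has the sign of $v\psi-\mu s\chi$. The ratio $\chi/\psi$ is the mean of $|g|$ under the weight $(s-|g|)_+$. It increases with $s$, because these weights have monotone likelihood ratio. Hence the maximizer $s_F$ is the unique solution of $s\chi(s)/\psi(s)=v/\mu$, and

$$
s_F\asymp\beta,\qquad\frac{m_F}{\sqrt{2pL}}=\frac{\mu s_F}{\psi(s_F)}=\frac{v}{\chi(s_F)}\asymp\frac k{\beta^3}. \tag{5}
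$$

We need two lemmas. The first, proved in Section 4, is the source of the factor $\sqrt{2pL}$. Part (a) will give recovery and part (b) will give failure.

**Lemma 2.** *Fix $\delta\in(0,1)$ and let $G$ be a $p\times n$ standard Gaussian matrix. There is $c>0$ such that the following hold w.h.p.*

*(a) For every $Y\succeq0$,*

$$
\langle G^TG,Y\rangle\le(1+\delta)\sqrt{2pL}\,\|Y\|_1+k^{1-c}\sqrt p\ \mathrm{Tr}\,Y.
$$

*(b) Suppose that $G$ consists of the first $p$ rows of an $m\times n$ standard Gaussian matrix $\bar G$, with $m\le k^2$. Then there is $Q\succeq0$ such that*

$$
\bar GQ=0,\qquad\mathrm{Tr}\,Q\le n^2k^{-1-c},\qquad\|p^{-1/2}G^TG+Q\|_1\le(1+\delta)\frac{n^2}{\sqrt{2L}}.
$$

**Lemma 3.** *Let $0<h\le C$ and $mh^3\ge ck\sqrt p$, and put $\phi_i=(h-|y_i|)_+$. Let $U$ be a deterministic matrix whose columns are orthonormal, supported on $K$ and orthogonal to $x$. If $(q_i)$ is one of $(\phi_i)$, $(\phi_i|y_i|)$, $(\phi_i^2)$, then w.h.p.*

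$$
\sum_iq_i=(1+o(1))\,m\,\mathbb Eq_1,\qquad\left\|\frac{\sum_iq_i\,U^Ta_i\,(a_i)_K^T}{\sum_iq_i}-U_K^T\right\|\le Chk^{-\eta/4}.
$$

**Proof.** We have $\mathbb Eq_1\ge ch\sup q_1$ and $mh\to\infty$. Chebyshev's inequality gives the first claim, so the normalized weights are at most $C/(mh)$.

Condition on $y$. For unit vectors $z,z'$ and $|y_i|\le h$, the products $\langle a_i,Uz\rangle\langle(a_i)_K,z'\rangle$ are independent and uniformly subexponential, with mean $\langle U_Kz,z'\rangle$. Bernstein's inequality on $1/4$-nets of the two spheres bounds the norm by $C\sqrt{|K|/(mh)}$. Here we used that, by (3),

$$
\frac{|K|}{mh}\le Ch^2\,\frac{p+k}{k\sqrt p}\le Ch^2k^{-\eta/2}=o(1).\qquad∎
$$

We can now state the recovery result.

**Theorem 1.** *Assume (3) and fix $\delta\in(0,1)$. Suppose that the weights are rewarding and $m\ge(1+\delta)m_F$. Then w.h.p., for all $\varepsilon\ge0$ and $\|e\|_2\le\varepsilon$, the program (1) has a solution, and every solution satisfies*

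$$
\|Z^\sharp-xx^T\|_F\le\frac{C\varepsilon}{\beta^{5/2}\sqrt m}. \tag{6}
$$

*Moreover, there are rewarding weights with $m_F\le(1+\delta)m^*$.*

**Remark 2.** For $\varepsilon=0$, the unique solution is $xx^T$. In general, let $x^\sharp(x^\sharp)^T$ be a best rank-one approximation of $Z^\sharp$. Then $\min\|x^\sharp\pm x\|_2$ also obeys (6), because $\|zz^T-xx^T\|_F^2\ge\frac12\|z-x\|_2^2\|z+x\|_2^2$.

**Remark 3.** To reach the order of $m^*$, it suffices to know $k$ and a number $\beta_0$ with $\beta_0\le\beta\le C\beta_0$. Indeed, $\nu=k$ and $\mu=3k/\beta_0^2$ are rewarding for every $\omega$, including $\omega=1$. So the reward changes the exponent, while $\omega$ affects only the constant.

**Remark 4.** For a flat signal, (2) becomes

$$
m^*=\frac{(1-\alpha\rho)^2\sqrt{2\rho}}{\Psi(\sqrt{\alpha\rho})}\ k^{3/2}\sqrt{\log(N/k^2)}. \tag{7}
$$

Every fixed $\alpha,\rho>0$ with $\alpha\rho<1$ gives the exponent $3/2$, and $\alpha=1/2$ plays no special role. For $\rho=1$ and the accuracies $\alpha=0.25,\ 0.5,\ 0.75$ considered in [20], the constant in (7) is approximately $24.2$, $3.85$ and $0.53$, respectively.

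**Proof of Theorem 1.** Put $\sigma=W\mathrm{sign}(x)/\|x\|_{1,\mathrm w}$ and $\Pi=I-x\sigma^T$. Then $\langle\sigma,x\rangle=1$, and $\|\sigma\|_2\le C$ by (3). For any $Z\succeq0$, set

$$
t=1-\sigma^TZ\sigma,\qquad u=\Pi Z\sigma,\qquad\Delta=\Pi Z\Pi^T=VV^T.
$$

Then

$$
Z=(1-t)X+xu^T+ux^T+\Delta,\qquad\sigma^Tu=0,\qquad\sigma^TV=0.
$$

We have $(Z\sigma)_J=u_J$ and $Z_J=\Delta_J$. Estimating the blocks $K\times K$, $J\times K$, $K\times J$ and $J\times J$ separately gives

$$
\|WZW\|_1\ge(1-t)\|x\|_{1,\mathrm w}^2+2\|x\|_{1,\mathrm w}\|u_J\|_1+\|\Delta_J\|_1.
$$

Since $\nu+\mu\beta\le Ck/\beta$, it follows that

$$
F(Z)-F(X)\ge\big(vt+\|\Delta_J\|_1-\mu\mathrm{Tr}\,\Delta_{\tilde T}\big)+\nu\mathrm{Tr}\,\Delta_{\tilde T^c}+2\sqrt{\eta k}\,\|u_J\|_1-\frac{Ck}\beta\|u\|_2. \tag{8}
$$

With $r=B(Z-X)$, we also have

$$
\|V^Ta_i\|_2^2=ty_i^2+r_i',\qquad r_i'=r_i-2y_i\langle a_i,u\rangle. \tag{9}
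$$

Define

$$
S=|t|+\frac{\|u_J\|_1}{\sqrt k}+\frac{\|\Delta_J\|_1}k+\mathrm{Tr}\,\Delta_{\tilde T^c}+\frac{\mathrm{Tr}\,\Delta_{\tilde T}}{\beta^2},\qquad\zeta=\frac{\|r\|_2}{\beta^{5/2}\sqrt m}.
$$

Call a nonnegative function of $Z$ *negligible* if, for each fixed $\kappa>0$, there is $C_\kappa$ such that w.h.p. the function is at most $\kappa S+C_\kappa\zeta$ for all $Z\succeq0$. We write $\mathcal E$ for any negligible quantity, and $s=s_F$. By (5), $m\beta^3\ge ck\sqrt{pL}$.

*Step 1: the vector $u$.* Condition on $y$ and write $a_i=y_ix+\mathrm{sign}(y_i)g_i$. The $g_i$ are independent standard Gaussian vectors in $x^\perp$. Let $u^\perp$ be the orthogonal projection of $u$ onto $x^\perp$. If an index set $I$ is determined by $y$ and $|I|\asymp m\beta$, then w.h.p., for all $u$,

$$
\left|\frac1{|I|}\sum_{i\in I}\langle g_i,u\rangle_+-\frac{\|u^\perp\|_2}{\sqrt{2\pi}}\right|\le o(\beta)\left(\|u\|_2+\frac{\|u_J\|_1}{\sqrt k}\right). \tag{10}
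$$

To see this, take the supremum of the left side over $\|u_K\|_2\le1$, $\|u_J\|_1\le\sqrt k$. By symmetrization and contraction [10], its expectation is at most

$$
C\,\frac{\sqrt{|K|}+\sqrt{k\log N}}{\sqrt{m\beta}}\le\beta k^{-c}.
$$

Markov's inequality and homogeneity give (10).

First take $I=\{i:\kappa\beta/2\le|y_i|\le\kappa\beta\}$, whose size is w.h.p. of order $m\beta$ for fixed $\kappa$. The left side of (9) is nonnegative, so on this set

$$
\langle g_i,u\rangle_+\le\kappa\beta(|t|+\|u\|_2)+\frac{|r_i|}{\kappa\beta}.
$$

The average of $|r_i|$ over $I$ is at most $C_\kappa\beta^2\zeta$. Also $u=\Pi u^\perp$, so $\|u\|_2\le C\|u^\perp\|_2$. For small $\kappa$, (10) therefore gives $\|u\|_2\le C\kappa\beta S+C_\kappa\beta\zeta$. Hence $\|u\|_2/\beta$ is negligible.

Next apply (10) to $\pm u$ with $I=\{i:|y_i|\le s\}$. The average of $|\langle a_i,u\rangle|$ over this set is at most $C\|u\|_2+o(\beta)S$. Thus

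$$
R=\frac1{\beta^2|I|}\sum_{i\in I}|r_i'|
$$

is negligible. The average of $y_i^2$ over $I$ is w.h.p. at least $c\beta^2$, so averaging (9) gives $t\ge-CR$. Hence $|t|-t$ is negligible too.

*Step 2: testing against the small measurements.* Let $h\le s$ with $h\asymp\beta$, and take $U$ and $\phi_i$ as in Lemma 3. Put $H=\mathrm{diag}(\phi)AU$ and $Y=U^TV$, and consider

$$
\sum_i\phi_i\langle Y^TU^Ta_i,V^Ta_i\rangle=\langle Y,H^TA_KV_K\rangle+\langle Y,H^TA_JV_J\rangle.
$$

By Lemma 3 and $\|V_K\|_F^2\le S$, the first term on the right is at least

$$
\Big(\sum_i\phi_i\Big)\|Y\|_F\big(\|Y\|_F-o(\beta)\sqrt S\big).
$$

On the left, (9) gives $\|V^Ta_i\|_2\le|y_i|\sqrt{|t|}+\sqrt{|r_i'|}$. Apply Cauchy–Schwarz and Lemma 3 with the weights $\phi_i|y_i|$ and $\phi_i$. Since $\sum\phi_i|r_i'|\le Cm\beta^4R$, the left side is at most

$$
(1+o(1))\,m\|Y\|_F\big(\chi(h)\sqrt{|t|}+C\beta^3\sqrt R\big).
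$$

Consequently,

$$
(1-o(1))\psi(h)\|U^TV\|_F\le\chi(h)\sqrt{|t|}+\frac{\|H^TA_JV_J\|_F}m+C\beta^3\sqrt R+o(\beta^3)\sqrt S. \tag{11}
$$

The matrix $H$ depends only on $A_K$, so it is independent of $A_J$. Lemma 3 also gives $\|H\|^2\le(1+o(1))m\Psi(h)$.

*Step 3: a single direction.* Suppose that $U$ has one column. Then w.h.p. $\|H^TA_J\|_\infty^2\le C\|H\|^2\log N$, and so

$$
\frac{\|H^TA_JV_J\|_F^2}{m^2}\le\frac{C\beta^3\log N}m\|\Delta_J\|_1\le o(\beta^6)S.
$$

Take $h=\kappa s$ in (11) and use $\chi(h)\le h\psi(h)$. Since $\kappa$ is arbitrary, $\|U^TV\|_F^2/\beta^2$ is negligible.

Let $z=x_{\tilde T}/\beta$, extended by zero. The vector $z-\beta\sigma$ has bounded norm, is supported on $K$ and is orthogonal to $x$. As $\sigma^TV=0$, we conclude that $\|V^Tz\|_2^2/\beta^2$ is negligible.

*Step 4: the rest of $\tilde T$.* Let the columns of $U$ form an orthonormal basis of $\mathbb R^{\tilde T}\cap x^\perp$, and take $h=s$. Then

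$$
\mathrm{Tr}\,\Delta_{\tilde T}=\|U^TV\|_F^2+\|V^Tz\|_2^2.
$$

Choose an $m\times p$ matrix $O$, depending only on $A_K$, with orthonormal columns whose span contains the range of $H$. Then $G=O^TA_J$ is standard Gaussian. By Lemma 2(a),

$$
\|H^TA_JV_J\|_F^2\le\|H\|^2\langle G^TG,\Delta_J\rangle\le m\Psi(s)\sqrt{2pL}\,\big((1+\delta/2)\|\Delta_J\|_1+o(k)S\big).
$$

Put $\theta=\chi(s)/(s\psi(s))$, so that $1-\theta=\Psi(s)/(s\psi(s))\ge c$. By (5),

$$
\frac{\mu\chi(s)^2}{\psi(s)^2}=\theta v,\qquad\frac{\mu\Psi(s)\sqrt{2pL}}{m\,\psi(s)^2}=(1-\theta)\frac{m_F}m.
$$

Multiplying (11) by $\sqrt\mu/\psi(s)\asymp\sqrt k/\beta^3$ now yields

$$
\sqrt\mu\,\|U^TV\|_F\le\sqrt{\theta v|t|}+\sqrt{(1-\theta)\frac{1+\delta/2}{1+\delta}\|\Delta_J\|_1}+\sqrt{k\mathcal E}.
$$

The number $\theta+(1-\theta)\frac{1+\delta/2}{1+\delta}$ is at most $1-c$. Cauchy–Schwarz and Step 3 therefore give, with a smaller $c$,

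$$
\mu\,\mathrm{Tr}\,\Delta_{\tilde T}\le(1-c)\big(v|t|+\|\Delta_J\|_1\big)+k\mathcal E. \tag{12}
$$

*Step 5: conclusion.* By (12) and Step 1, the first bracket in (8) is at least

$$
c\big(v|t|+\|\Delta_J\|_1+\mu\mathrm{Tr}\,\Delta_{\tilde T}\big)-k\mathcal E.
$$

Hence $F(Z)-F(X)\ge ckS-k\mathcal E$. Also $\|Z-X\|_F\le|t|+2\|u\|_2+\mathrm{Tr}\,\Delta\le S+\mathcal E$. Fixing a small $\kappa$, we obtain w.h.p., for all $Z\succeq0$,

$$
F(Z)-F(X)\ge ck\|Z-X\|_F-Ck\zeta.
$$

On the feasible set, $\|r\|_2\le2\varepsilon$. So $F$ is coercive there and attains its minimum. Since $X$ is feasible, (6) follows.

For the last assertion, take

$$
\omega=0,\qquad\nu=\delta\eta k,\qquad\mu=\frac{M\psi(\beta)}{\beta\Psi(\beta)},\qquad\text{where }M=\|x_{\tilde T^c}\|_1^2+\nu(1-\beta^2).
$$

Then $v=M\chi(\beta)/\Psi(\beta)\asymp k$ and $s_F=\beta$. Thus $m_F=M\sqrt{2pL}/\Psi(\beta)\le(1+\delta)m^*$. ∎

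## 3 Necessary Condition

In this section $\varepsilon=0$. The reward excludes the matrix $Z^0$ of Remark 1, because $Z^0$ has no energy on $\tilde T$. The next lemma constructs feasible matrices that collect the reward by spreading energy evenly over $\tilde T$.

**Lemma 4.** *Fix $\delta\in(0,1)$. Let $0<s\le C$ and $m\le k^{2-\eta}$ satisfy $m\Psi(s)\asymp k\sqrt{pL}$. W.h.p. there is $Z\succeq0$ with $B(Z)=B(X)$ and*

$$
Z_{\tilde T}=\frac{s^2}pI,\qquad\mathrm{Tr}\,Z_{\tilde T^c}=o(1),\qquad\|Z\|_1\le(1+\delta)\frac{m\Psi(s)}{\sqrt{2pL}}.
$$

**Proof.** Fix a small $\kappa>0$, and put $h=(1+\kappa)s$ and $\phi_i=(h-|y_i|)_+$. Define

$$
H=\frac s{h\sqrt p}\,\mathrm{diag}(\phi)A_{\tilde T},\qquad\gamma=\frac{s^2}{h^2p}\sum_i\phi_i^2.
$$

Let $V\in\mathbb R^{N\times p}$ have $V_{\tilde T}=sI/\sqrt p$, $V_J=-A_J^+H$, and all other rows zero. W.h.p. $\|(a_i)_{\tilde T}\|_2\le(1+\kappa)\sqrt p$ for all $i$, and then

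$$
\|V^Ta_i\|_2=\frac s{\sqrt p}\Big(1-\frac{\phi_i}h\Big)\|(a_i)_{\tilde T}\|_2\le h-\phi_i\le|y_i|.
$$

So $d_i=y_i^2-\|V^Ta_i\|_2^2$ lies in $[0,y_i^2]$.

The function $\Psi(s)/s^3=\sqrt{2/\pi}\int_0^1(1-u)^2e^{-s^2u^2/2}\,du$ is decreasing. Hence Lemma 3 gives

$$
\gamma\sqrt p\asymp k\sqrt L,\qquad\gamma\sqrt p\le(1+\kappa+o(1))\frac{m\Psi(s)}{\sqrt p}. \tag{13}
$$

By the same lemma, the restriction of $H$ to $\mathbb R^{\tilde T}\cap x^\perp$ has $p-1$ squared singular values equal to $\gamma(1+O(k^{-c}))$. For the remaining unit direction $z=x_{\tilde T}/\beta$, Markov's inequality conditional on $y$ gives $\|Hz\|_2^2\le\gamma\log k$ w.h.p.

Choose an $m\times p$ matrix $O$, depending only on $A_K$, with orthonormal columns whose span contains the range of $H$. The preceding estimates give

$$
\|HH^T-\gamma OO^T\|_F\le\gamma\sqrt p\,k^{-c}.
$$

Put $G=O^TA_J$. W.h.p. $\|A_J\|\le2\sqrt n$ and $\|A_J^+-A_J^T/n\|\le k^{-c}/\sqrt n$. Therefore

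$$
\|V_JV_J^T-\gamma n^{-2}G^TG\|_1\le n\,\|V_JV_J^T-\gamma n^{-2}G^TG\|_F\le C\gamma\sqrt p\,k^{-c}=o(k). \tag{14}
$$

Complete $O$ to an orthogonal matrix $\bar O$, again depending only on $A_K$. Apply Lemma 2(b) to $\bar G=\bar O^TA_J$, with $\kappa$ in place of $\delta$. The resulting $Q$ satisfies $A_JQ=0$. Extend it by zero outside $J\times J$, and set

$$
Z=VV^T+\gamma\sqrt p\,n^{-2}Q+Z^d,
$$

with $Z^d$ from Lemma 1. Then $Z\succeq0$, $B(Z)=B(X)$ and $Z_{\tilde T}=s^2I/p$.

We have $\|V_J\|_F^2\le C\gamma p/n\le Cm/n$. Together with (13) and the trace bounds in Lemmas 1 and 2, this gives $\mathrm{Tr}\,Z_{\tilde T^c}=o(1)$.

The blocks $J\times\tilde T$ and $\tilde T\times J$ each have $\ell_1$ norm at most $s\sqrt n\|V_J\|_F\le C\sqrt m=o(k)$. Also $\|Z_{\tilde T}\|_1+\|Z^d\|_1=o(k)$. By (14) and Lemma 2(b),

$$
\|Z\|_1\le(1+\kappa)\frac{\gamma\sqrt p}{\sqrt{2L}}+o(k).
$$

Now use (13) and take $\kappa$ small. ∎

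This construction shows that both constants in Theorem 1 are exact.

**Theorem 2.** *Assume (3), let $\varepsilon=0$ and fix $\delta\in(0,1)$.*

*(a) If the weights are rewarding, $m_F\le k^{2-\eta}$ and $m\le(1-\delta)m_F$, then w.h.p. $xx^T$ does not solve (1).*

*(b) If $m\le\min\{(1-\delta)m^*,\,k^{2-\eta}\}$, then w.h.p. there is one feasible matrix $Z$ such that $F(Z)<F(xx^T)$ for all $\omega\in[0,1]$, $\nu\ge0$ and $\mu\in\mathbb R$. This remains true if $-\mu\mathrm{Tr}\,Z_{\tilde T}$ is replaced by any real-valued convex function of $Z_{\tilde T}$ that is invariant under conjugation by signed permutation matrices.*

**Remark 5.** Part (b) covers weights chosen after seeing $A$ and $x$. Together with Theorem 1, it shows that $m^*$ is the sharp threshold of the optimally weighted program whenever $m^*\le k^{2-\eta}$.

**Remark 6.** Let $x$ be flat, let $\alpha>0$ be fixed, and let $p=k^a$ with $0<a<1$. Since $\Psi(s)\sim\sqrt{2/\pi}\,s^3/3$ as $s\to0$,

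$$
m^*\sim3\sqrt\pi\,\alpha^{-3/2}\,k^{5/2-a}\sqrt{\log(N/k^2)}.
$$

For $a>1/2$ this is the sharp threshold, and its exponent is below 2. For $a\le1/2$, part (b) shows that no weights succeed with $k^{2-c}$ measurements, for any fixed $c>0$. So about $\sqrt k$ correct indices are needed to lower the exponent. At the other extreme, an estimate of size $k^a$ with $1<a<2$ that contains a fixed proper fraction of $T_0$ gives the exponent $1+a/2<2$, although its accuracy tends to zero.

**Proof of Theorem 2.** Deleting measurements preserves feasibility, so in each part we may take the largest admissible $m$.

(a) Apply Lemma 4 with $s=s_F$. By (4) and (5), $m_F\Psi(s)/\sqrt{2pL}=\mu s^2-v\asymp k$. Hence

$$
F(Z)\le(1-\delta^2)(\mu s^2-v)+o(k)-\mu s^2<-v=F(X).
$$

(b) Let $m_0=\min\{(1-\delta)m^*,k^{2-\eta}\}$, and define $s\ge\beta$ by

$$
m_0\Psi(s)=(1-\delta)\|x_{\tilde T^c}\|_1^2\sqrt{2pL}.
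$$

Either $s=\beta$, or $m_0=k^{2-\eta}$ and $\Psi(s)=o(1)$ by (3). In both cases $s\le1$ for large $k$. Let $Z'$ be the matrix of Lemma 4, and put

$$
Z=\frac{\beta^2}{s^2}Z'+\Big(1-\frac{\beta^2}{s^2}\Big)Z^0.
$$

This matrix is feasible. For every $\omega\in[0,1]$,

$$
\|WZW\|_1\le(1-\delta^2)\|x_{\tilde T^c}\|_1^2+o(k)<\|WXW\|_1.
$$

Also $\mathrm{Tr}\,Z_{\tilde T^c}=o(1)$, while $\mathrm{Tr}\,X_{\tilde T^c}\ge\eta$. Finally, $Z_{\tilde T}=\beta^2I/p$ is the average of $X_{\tilde T}$ over all conjugations by signed permutations. By Jensen's inequality, every invariant convex function is at most as large at $Z_{\tilde T}$ as at $X_{\tilde T}$. ∎

## 4 Thresholded Wishart Matrices

It remains to prove Lemma 2. For part (a) we use covariance thresholding [9, 4], which was turned into a certificate for the sparse PCA semidefinite program in [5]. Expanding a kernel matrix in orthogonal polynomials follows [2]. What we need beyond these ideas is the exact constant and the matching construction in part (b).

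Let $g_1,\dots,g_n$ be the columns of $G$. Put $z_j=g_j/\|g_j\|_2$ and $\xi_{ij}=\sqrt p\,\langle z_i,z_j\rangle$. For a function $f$ on $[-\sqrt p,\sqrt p]$, let $[f]$ be the matrix with off-diagonal entries $f(\xi_{ij})$ and zero diagonal.

The variable $\xi=\xi_{12}$ has variance one and density proportional to $(1-u^2/p)^{(p-3)/2}$. Its even moments are at most the Gaussian ones. Therefore

$$
\mathbb P(|\xi|\ge u)\le2e^{-u^2/2},\qquad\text{and}\qquad\mathbb P(|\xi|\ge u)\ge k^{-o(1)}e^{-u^2/2}\ \text{ for }u=O(\sqrt{\log k}). \tag{15}
$$

Let $P_0=1$, $P_1(u)=u$, $P_2,\dots$ be the orthonormal polynomials of $\xi$, with positive leading coefficients. Write $\hat f_l=\mathbb Ef(\xi)P_l(\xi)$ and $\|f\|_2^2=\mathbb Ef(\xi)^2$. Let $N_l$ be the dimension of the space of spherical harmonics of degree $l$ on $S^{p-1}$. We use the Funk–Hecke and addition formulas [3, Chapter 1] in the following form.

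- For the uniform probability measure, the integral operator with kernel $f(\sqrt p\langle z,z'\rangle)$ acts on harmonics of degree $l$ as multiplication by $\hat f_l/\sqrt{N_l}$.
- The kernel $P_l(\sqrt p\langle z,z'\rangle)$ is positive semidefinite with diagonal $\sqrt{N_l}$. In particular, $|P_l|\le\sqrt{N_l}$ and $[P_l]\succeq-\sqrt{N_l}\,I$.

The numbers $N_l$ increase with $l$, and $N_l\sim p^l/l!$ for fixed $l$. Let $D$ be the largest $l$ with $N_l\le n$. By (3), $1\le D\le C$. For fixed $l$, the polynomial $P_l$ converges coefficientwise to the normalized Hermite polynomial. So the coefficients and zeros of $P_0,\dots,P_D$ are bounded.

**Lemma 5.** *For bounded $f$, put $f_{\le D}=\sum_{l\le D}\hat f_lP_l$ and $R_f=\sqrt n\|f\|_2+\|f\|_\infty$. Then*

$$
\mathbb E\,\big\|[f-f_{\le D}]\big\|\le CR_f\log n.
$$

**Proof.** The function $f_1=f-f_{\le D}$ satisfies $\|f_1\|_2\le\|f\|_2$ and $\|f_1\|_\infty\le CR_f$. Its integral operator $\mathcal T$ has norm at most $\|f\|_2/\sqrt n$.

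We use Rudelson's inequality [15] in the form of [17, Theorem 5.48]: independent identically distributed vectors $Y_1,\dots,Y_n$ satisfy

$$
\mathbb E\Big\|\sum_jY_j\otimes Y_j\Big\|\le2n\|\mathbb E\,Y_1\otimes Y_1\|+C\log n\ \mathbb E\max_j\|Y_j\|^2. \tag{16}
$$

The bound does not depend on the dimension, so it also holds in a separable Hilbert space.

Let $(z_j')$ be an independent copy of $(z_j)$, and let $M=(f_1(\sqrt p\langle z_i,z_j'\rangle))_{i,j\le n}$. The matrix $[f_1]$ is four times the average of its zero-padded blocks $I\times I^c$ over all subsets $I$. Each block is distributed as a submatrix of $M$. Thus $\mathbb E\|[f_1]\|\le4\mathbb E\|M\|$.

Given $(z_j')$, the rows of $M$ are independent and identically distributed. Their second moment matrix $\Sigma$ is the Gram matrix of the functions $Y_j=f_1(\sqrt p\langle\cdot,z_j'\rangle)$ in $L^2(S^{p-1})$. These functions have norm at most $\|f\|_2$, and $\mathbb E\,Y_1\otimes Y_1=\mathcal T^2$. By (16),

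$$
\mathbb E\|\Sigma\|\le C\|f\|_2^2\log n.
$$

Given $z_i$, the squared norm of row $i$ is a sum of independent variables in $[0,CR_f^2]$, with total mean at most $R_f^2$. By Chernoff's bound, the expected maximum of these squared norms is at most $CR_f^2\log n$. Applying (16) to the rows, conditionally on $(z_j')$, gives $\mathbb E\|M\|^2\le CR_f^2\log^2n$. ∎

**Proof of Lemma 2.** Let $\ell=3\sqrt{\log n}$. W.h.p. $|\xi_{ij}|\le\ell$ for all $i\ne j$, and $\|g_j\|_2^2=p+O(\ell\sqrt p)$ for all $j$. Hence

$$
p^{-1/2}G^TG=[P_1]+\Lambda+E, \tag{17}
$$

where $\Lambda$ is diagonal, $\|\Lambda\|\le2\sqrt p\le k^{1-\eta}$ and $\|E\|_\infty\le k^{-\eta/3}$.

(a) Put $\tau=(1+\delta/2)\sqrt{2L}$ and $f(u)=u\,\mathbf 1\{\tau<|u|\le\ell\}$. By (15),

$$
n\|f\|_2^2\le2n\ell^2(k^2/N)^{1+\delta}\le k^{2-\delta\eta+o(1)}.
$$

Lemma 5 and Markov's inequality give $\|[f-f_{\le D}]+\Lambda\|\le k^{1-c}$ w.h.p.

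The rest of (17) is $[P_1-f+f_{\le D}]+E$. On $[-\ell,\ell]$ we have $|P_1-f|\le\tau$ and $|f_{\le D}|\le C\ell^D\|f\|_2=o(1)$. So the entries of this matrix are at most $\tau+o(1)$ in absolute value. Taking the inner product of both parts with $Y\succeq0$ proves (a).

(b) Put $\tau=\sqrt{2L}/(1+\delta/2)$ and

$$
f(u)=\frac{\mathrm{sign}(u)\,\mathbf 1\{|u|\ge\tau\}}{\mathbb E\big(|\xi|\,\mathbf 1\{|\xi|\ge\tau\}\big)}.
$$

Then $\hat f_1=1$ and $\mathbb E|f(\xi)|\le1/\tau$. By (15) and (3),

$$
\|f\|_2^2\le\|f\|_\infty\le k^{o(1)}e^{\tau^2/2}\le nk^{-2-c}.
$$

Hence $R=R_f\log^2n$ satisfies $R\le nk^{-1-c}$, with a smaller $c$.

The even coefficients of $f$ vanish. The odd coefficients of degree at most $D$ are nonnegative, because $\tau\to\infty$ eventually exceeds all zeros of the corresponding polynomials. Thus $\hat f_l[P_l]\succeq-R_fI$ for $l\le D$. With Lemma 5, this shows that w.h.p.

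$$
Q_0=[f-P_1]+RI=[f-f_{\le D}]+\sum_{2\le l\le D}\hat f_l[P_l]+RI\succeq0.
$$

We next move $Q_0$ into the kernel of $\bar G$. Let $\bar g_j$ be the columns of $\bar G$, and put $f_2=f-P_1$. The vector $\mathbb E(\bar g_i\mid z_i)$ is linear in $z_i$, and $f_2$ has no component of degree one. So, given $z_j$, the vectors $\bar g_if_2(\xi_{ij})$ with $i\ne j$ are independent and centered. Since $\mathbb E(\|\bar g_i\|_2^2\mid z_i)=m$,

$$
\mathbb E\|\bar G[f_2]\|_F^2=n(n-1)m\|f_2\|_2^2\le mnR_f^2.
$$

Therefore $\|\bar GQ_0\|_F\le CR\sqrt{mn}$ w.h.p.

Let $\Pi$ be the orthogonal projection onto $\ker\bar G$, and set $Q=\Pi Q_0\Pi$. Then $Q\succeq0$, $\bar GQ=0$ and $\mathrm{Tr}\,Q\le nR\le n^2k^{-1-c}$. The least singular value of $\bar G$ is w.h.p. at least $\sqrt n/2$, so

$$
\|Q-Q_0\|_1\le2n\|(I-\Pi)Q_0\|_F\le CnR\sqrt m\le Cn^2k^{-c}.
$$

By (17),

$$
p^{-1/2}G^TG+Q=[f]+RI+\Lambda+E+(Q-Q_0).
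$$

Every term after $[f]$ has $\ell_1$ norm $O(n^2k^{-c})$. By rotation invariance, the variables $\xi_{ij}$ with $i<j$ are pairwise independent. So $\|[f]\|_1$ has mean at most $n^2/\tau$ and variance at most $2n^2\|f\|_2^2\le n^3$. Chebyshev's inequality gives $\|[f]\|_1\le(1+o(1))n^2/\tau$ w.h.p., which proves (b). ∎

## 5 Conclusion

When a support estimate misses a substantial part of the signal, lowering the penalty on it leaves the lifted program quadratic in the sparsity. Rewarding the trace over it lowers the exponent, to $3/2$ in the proportional setting of [20]. We determined the sharp threshold (4) for each rewarding choice of weights in the subquadratic range, proved stability above it, and showed that (2) is the optimum over all weights.

The results are asymptotic and concern a fixed, real, exactly sparse signal. Uniform recovery, compressible or complex signals, and the transition where $m^*$ is close to $k^2$ remain open. We also do not know whether a tractable convex program outside the class of Theorem 2(b), with an objective fixed before the measurements are seen, can use $\tilde T$ to go below the exponent $3/2$.
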